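# The price of causality in backpropagation through linear neuronal networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Latent Equilibrium (GLE) replaces the anticausal errors of backpropagation through time by causal errors with the right phase and the wrong gain. We determine how much better any other error pathway can be. We consider one plastic neuron in a linear network with a scalar output, a quadratic cost and stationary signals. The pathway may be any causal function of the output error, and each input may keep $k$ linear time-invariant eligibility traces. A rule is scored by the worst ratio between the cost at an equilibrium of its mean update and the optimal cost. We find the best possible ratio exactly.

For a chain of $L$ identical neurons whose two time constants differ by a fixed factor $\rho>1$, this ratio is an eigenvalue of an explicit matrix of Legendre integrals. GLE has ratio $(\rho^L+\rho^{-L})^2/4$. As $L\to\infty$, the best rule without traces improves on it by a factor of only $(1+o(1))\,\pi(\rho-\rho^{-1})L$. Traces remove the exponential loss at a sharp threshold: the best ratio is exponentially large when $k/L$ is fixed below $\frac2\pi\arcsin\frac{\rho-1}{\rho+1}$, and exponentially close to one when it is fixed above.

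## 1 Introduction

A synapse deep inside a physical network must change before the consequences of its activity are known. Backpropagation through time (BPTT) avoids this difficulty by recording those consequences and replaying them backwards. A network that learns in real time can instead predict its errors or remember its inputs.

GLE [1] relies entirely on prediction. Each error neuron inverts the temporal filter of the corresponding forward neuron, and each synapse multiplies the resulting error by its present input. Along a linear chain, these errors have exactly the phase of the BPTT errors, but the reciprocal gain. Ellenberger et al. ask for better control of this distortion and suggest Bessel or all-pass filters as candidates. The subsequent Variational Latent Equilibrium [2] compensates for it by learning the backward weights.

Eligibility-trace methods [3–6] rely on memory. In a linear chain of $L$ neurons, $L$ traces per input give the exact mean gradient. This leaves two questions. How far can a better error pathway take GLE without any traces? And how many traces are really needed?

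We answer both for the mean dynamics of one plastic neuron in a linear network, in the worst case over stationary tasks. In a deep chain of identical neurons, the cost of GLE's gain distortion is exponential in the depth, and no causal processing of the output error lowers the exponent. The number of linear traces needed to remove it is, to leading order, one for each quarter cycle of the chain's peak phase lag.

Section 2.1 defines the model and Section 2.2 gives the general solution. Section 2.3 compares GLE with the optimum, Section 2.4 locates the threshold, and Section 2.5 treats parallel pathways. Section 3 discusses earlier work and limitations. All proofs are in the Methods.

## 2 Results

### 2.1 The framework

A GLE neuron integrates its input $I$ by $\tau^{\mathrm m}\dot u=-u+I$. With a linear activation it emits $u+\tau^{\mathrm r}\dot u$. We take both time constants positive. A *chain* of $L$ such neurons with unit couplings has transfer function

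$$H(s)=\prod_{\ell=1}^L\frac{1+\tau^{\mathrm r}_\ell s}{1+\tau^{\mathrm m}_\ell s}. \tag{1}$$

More generally, $H$ may be any proper real rational function with all poles in $\operatorname{Re}s<0$ and no zero on the imaginary axis or at infinity. The first neuron receives $w^\top r(t)$, where $w\in\mathbb R^d$ is plastic, and the network output is $H(w^\top r)$. As in the large-scale simulations of [1], errors do not feed into the forward activity.

**Definition 1.** A *task* is a jointly stationary, mean-square continuous pair $(r,y^*)$ with finite second moments and $\mathbb E[rr^\top]\succ0$. The output error, cost and optimal cost are

$$\delta_w=y^*-H(w^\top r),\qquad C(w)=\tfrac12\mathbb E\,\delta_w(t)^2,\qquad C^*=\min_wC(w).$$

**Definition 2.** A *$k$-trace rule* has the form

$$\dot q_j=Aq_j+b\,r_j,\qquad \zeta_j=(r_j,q_j),\qquad \dot w_j=\eta\,e^\top\zeta_j. \tag{2}$$

The *trace filter* consists of $b\in\mathbb R^k$ and a real $k\times k$ matrix $A$ whose eigenvalues have negative real parts. The *error pathway* produces a signal $e(t)\in\mathbb R^{k+1}$ of finite variance. It is any time-invariant measurable function of $w$, of the error history $(\delta_w(t'))_{t'\le t}$, and of stationary noise independent of the task.

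The pathway may be nonlinear and nonlocal, and its memory is unlimited. Both parts of the rule may be designed with full knowledge of $H$. On a chain, GLE is the rule with $k=0$ and $e=H^{-1}\delta_w$.

**Definition 3.** The *mean update* is $F_j(w)=\mathbb E[e^\top\zeta_j]$, computed with $w$ held fixed. Its zeros are the *equilibria*. The *cost ratio* of a rule is the least $R\ge1$ such that $C(w)\le R\,C^*$ at every equilibrium of every task, or $\infty$ if there is none. We write $R_k$ for the infimum over all $k$-trace rules.

Exact gradient descent has ratio one, so $R_k$ measures the price of learning causally with $k$ traces.

We use two further properties when discussing stability.

- A rule is *continuous* if $e$ depends continuously, in mean square, on $w$ and on a Gaussian error signal.
- It is *consistent* if $F(w)$ has the sign of $w^*-w$ on every Gaussian teacher–student task with one input, that is, whenever $y^*=w^*Hr$.

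### 2.2 The price of causality

Write $K^\sim(s)=K(-s)$. Let $G$ be a real rational function with all poles and zeros in $\operatorname{Re}s<0$ and $|G|=|H|$ on the imaginary axis. For a chain, $G=H$. The filter $\Phi=H/G^\sim$ has unit gain at every frequency.

Let $L^2_-$ and $L^2_+$ be the square-integrable signals supported on negative and positive times, with projections $P_-$ and $P_+$. Define the Hankel operator

$$\Gamma=P_+\Phi|_{L^2_-},$$

and denote its singular values by $1\ge\sigma_0\ge\sigma_1\ge\cdots$.

**Theorem 1.** *In the framework of Section 2.1, for every $k\ge0$,*

$$R_k=\frac1{1-\sigma_k^2}. \tag{3}$$

*More precisely:*

**(a)** *Suppose $\sigma_k>0$. For every trace filter and every $w_0\in\mathbb R$, there is a Gaussian task with one input on which $w_0$ is an equilibrium for all error pathways at once, while $C(w_0)>0$ and $C^*\le(1-\sigma_k^2)\,C(w_0)$.*

**(b)** *For every continuous and consistent rule, this equilibrium is attracting: $F'(w_0)<0$.*

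**(c)** *Suppose $\sigma_k<1$. There are a stable causal filter $B$ and a stable all-pass filter $\Theta$ of order at most $k$ such that the rule*

$$\dot w_j=\eta\,(B\delta_w)(\Theta r_j) \tag{4}$$

*attains (3). On every task, its mean dynamics $\dot w=\eta F(w)$ converge exponentially from every initial weight.*

The hard task is a delayed-response task. We choose an input pulse that leaves all $k$ traces at zero when it ends. The network still responds afterwards, and the pulse can be shaped so that this late response carries at least a fraction $\sigma_k^2$ of the output energy. The target asks for exactly this late response. By the time the error arrives, the synapse has nothing left to correlate it with.

For $w_0=0$, the network stays silent although one weight could explain all but a fraction $1/R_k$ of the target power. This form of the lower bound also holds for feedforward tanh networks with zero biases, in the limit of small targets (Section 5.3).

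### 2.3 How far GLE can be improved

We first express the gain distortion of GLE as a cost ratio.

**Proposition 2.** *On a chain, let $\kappa=\sup_\omega|H(i\omega)|/\inf_\omega|H(i\omega)|$. The cost ratio of GLE is $R_{\mathrm{GLE}}=(\kappa+\kappa^{-1})^2/4$.*

For identical neurons, the whole sequence $R_k$ has an explicit description. Let $p_0,p_1,\dots$ be the Legendre polynomials, normalized to be orthonormal on $[-1,1]$.

**Theorem 3.** *Consider a chain of $L$ identical neurons with $\rho=\max(\tau^{\mathrm m}/\tau^{\mathrm r},\tau^{\mathrm r}/\tau^{\mathrm m})>1$. Then $R_0\ge\dots\ge R_{L-1}$ are the eigenvalues of*

$$M_{ij}=\int_{-1}^{(\rho+1/\rho)/2}p_i(x)\,p_j(x)\,dx,\qquad 0\le i,j<L, \tag{5}$$

*and $R_k=1$ for $k\ge L$. Moreover, $R_{\mathrm{GLE}}=(\rho^L+\rho^{-L})^2/4$, and for fixed $\rho$,*

$$\frac{R_{\mathrm{GLE}}}{R_0}=(1+o(1))\;\pi\Big(\rho-\frac1\rho\Big)L\qquad(L\to\infty). \tag{6}$$

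GLE therefore has the optimal exponential rate among rules without traces. Additional filters, saturating error neurons and adaptive gains can together recover only a factor linear in the depth.

For example, take six neurons with the slow time constants used for MNIST-1D in [1], so that $\rho=6$. Then $R_{\mathrm{GLE}}\approx5.4\times10^8$. The last diagonal entry and the trace of $M$ give $5.5\times10^6<R_0<5.8\times10^6$.

### 2.4 A sharp threshold for eligibility traces

Now let the neurons of the chain differ. Its phase lag is

$$\phi(\omega)=\sum_{\ell=1}^L\big(\arctan\omega\tau^{\mathrm m}_\ell-\arctan\omega\tau^{\mathrm r}_\ell\big).$$

The number of traces required is governed by the total variation of this lag,

$$k_c=\frac1\pi\int_0^\infty|\phi'(\omega)|\,d\omega. \tag{7}$$

**Theorem 4.** *For any chain, let $\mu$ be the ratio of its largest to its smallest time constant, and put $\Lambda=\mu L$. Then*

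$$R_k\ge\tfrac14\exp\Big(\frac{(k_c-k)^2}{\Lambda}\Big)\qquad\text{if }k<k_c, \tag{8}$$

$$R_k\le1+8\exp\Big(-\frac{(k-k_c)^2}{16\Lambda}\Big)\qquad\text{if }k\ge k_c+7\sqrt\Lambda. \tag{9}$$

For bounded $\mu$, the transition takes place within $O(\sqrt L)$ traces of $k_c$. A deficit proportional to $L$ makes every rule exponentially bad. A surplus proportional to $L$ brings the ratio of rule (4) exponentially close to that of BPTT.

For identical neurons, $|\phi|$ rises from zero to the single peak $L\arcsin\frac{\rho-1}{\rho+1}$ and returns to zero. Hence

$$k_c=\frac{2L}{\pi}\arcsin\frac{\rho-1}{\rho+1}.$$

This is $L/3$ for $\rho=3$ and about $0.51L$ for $\rho=6$.

### 2.5 A minimal example with parallel pathways

All zeros of a chain lie in the left half-plane. Parallel pathways can create zeros on the right, and each of these costs a trace.

**Theorem 5.** *Let $H$ have $n_+$ zeros in $\operatorname{Re}s>0$, counted with multiplicity. Then $R_k<\infty$ if and only if $k\ge n_+$. If $k<n_+$, every trace filter admits a scalar Gaussian input for which, with target $y^*=w^*Hr$, the mean update vanishes for all $w$, all $w^*$ and all error pathways.*

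Take the two neuron types of the small network in [1]: an instantaneous one, and a retrospective one with $\tau^{\mathrm m}=1$ and $\tau^{\mathrm r}=0.1$. Let an instantaneous plastic neuron drive one of each, and read them out with weights $-1$ and $2$. Then

$$H(s)=-1+2\,\frac{1+0.1s}{1+s}=\frac{1-0.8s}{1+s}.$$

For $k=0$, the input in Theorem 5 is an Ornstein–Uhlenbeck process with correlation time $0.8$. The cost is a strictly convex parabola in one weight, with minimum zero. Nevertheless, every rule without traces has zero mean update at every weight.

## 3 Discussion

### 3.1 Connection to related approaches

**Prospective errors.** Latent Equilibrium [7] is the case $\tau^{\mathrm m}=\tau^{\mathrm r}$, where $R_0=1$. Zucchet et al. [8] prove tracking guarantees for prospective neurons, and a tight tracking bound for leaky ones, relative to an instantaneous network. Our bounds concern networks with forward lag and cover all error pathways. The backward weights of [2] multiply the error of a chain by a scalar. At any fixed nonzero values, they leave the equilibria of GLE unchanged.

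**Eligibility traces.** Real-time recurrent learning [3] and its local approximations [4,5] carry sensitivities forward in time. The deep extension of e-prop [6] uses a trace for each layer, which corresponds to $k=L$ here. Cascading traces [9] handle delayed errors, with performance that improves empirically with their order. In a linear network they are instances of (2). Theorems 3 and 4 give the best trade-off available to any such design in our model.

**Adaptive filtering.** Linear rules of the form (4) belong to the family of filtered-input and filtered-error LMS algorithms. Their classical convergence condition is a phase error below $90^\circ$ [10,11]. The obstruction that right-half-plane zeros pose to linear error filters is a familiar consequence. Theorems 1(a) and 5 give single tasks that defeat all nonlinear pathways as well. The Pythagorean argument in Lemma 6 is the one used for temporal-difference fixed points [12].

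**Hankel approximation.** The construction in Theorem 1(c) uses the Adamyan–Arov–Krein theorem [13,14]. Applying it to $\Phi$ is the established method of relative-error model reduction [15,16]. For a chain, the $\sigma_k$ are the canonical correlations between past and future for the spectrum $|H|^2$ [17]. Our contributions are the matching lower bound for learning, the stability of the bad equilibrium, and the evaluation and threshold in Theorems 3 and 4.

The proof of (8) builds on Bode's gain–phase relation [18], and the threshold resembles the eigenvalue transition in time–frequency limiting [19]. Matrices of truncated Legendre integrals also occur as discrete Jacobi kernels [20]. We are not aware of an earlier statement of identity (5).

### 3.2 Implications for circuits

The all-pass filters proposed in [1] do appear in the optimal rule (4), but they act on the presynaptic signal. Placed in the error pathway, they remain subject to the limit (6). The optimal rule is still a product of one postsynaptic and one presynaptic factor. In deep chains with bounded $\mu$, the order needed for the presynaptic filter can be read from the phase response through (7), up to $O(\sqrt L)$.

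### 3.3 Open questions and future work

Our ratios are worst cases and do not conflict with the experiments in [1]. Indeed, the proof of Proposition 2 shows that the mean GLE dynamics solve every noiseless teacher–student task on a linear chain.

We have not analyzed weight fluctuations at finite learning rates. The lower bounds do not cover nonlinear or time-varying traces, or pathways that read nonzero forward activity. The upper bounds assume a known linear network with one plastic neuron and one output. Extending them to nonlinear networks with many plastic layers remains open. We also do not claim that the window $O(\sqrt L)$ is the narrowest possible.

## 4 Conclusion

For one plastic neuron in a linear network, the worst-case price of causal learning can be computed exactly. On deep chains of identical neurons, GLE is within a factor linear in the depth of the best rule without traces. Within our model, the remaining exponential loss can be removed only by presynaptic memory, in an amount set by the phase lag of the chain.

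## 5 Methods

### 5.1 Filters and Hankel operators

A *filter* is a real rational function bounded on the imaginary axis. It is *causal* if all its poles lie to the left of the axis and *anticausal* if all lie to the right. Causal filters preserve $L^2_+$, and anticausal filters preserve $L^2_-$.

For stationary signals, put $\langle x,x'\rangle=\mathbb E[x(t)x'(t)]$. The spectral representation gives

$$\|Kx\|\le\|K\|_\infty\|x\|,\qquad\langle Kx,x'\rangle=\langle x,K^\sim x'\rangle.$$

We use the following result.

**Adamyan–Arov–Krein (AAK) theorem** [13,14]. *For any filter $\Psi$, the operator $P_+\Psi|_{L^2_-}$ has finite rank. Its $k$-th singular value, counted from zero, is the minimum of $\|\Psi-Q\|_\infty$ over filters $Q$ with at most $k$ poles in the left half-plane. The minimum is attained.*

For computations, fix $\tau>0$ and put $z=(1-\tau s)/(1+\tau s)$. This maps the right half-plane to the unit disc. The signals with transforms $\sqrt{2\tau}\,z^n/(1+\tau s)$ form orthonormal bases of $L^2_+$ for $n\ge0$ and of $L^2_-$ for $n<0$. If $\Phi=\sum_n\Phi_nz^n$ on the unit circle, then $\Gamma$ has the matrix $(\Phi_{i+j+1})_{i,j\ge0}$.

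### 5.2 Linear rules

**Lemma 6.** *Let $K$ be a filter with at most $k$ poles in the left half-plane and $\|1-K/H\|_\infty\le\sigma<1$. Then some rule of the form (4) has mean update $F_j(w)=\langle\delta_w,Kr_j\rangle$. Its mean dynamics converge exponentially, and its cost ratio is at most $1/(1-\sigma^2)$.*

*Proof.* Let $\chi$ be the monic polynomial whose roots are the left-half-plane poles of $K$. Set $\Theta=\chi^\sim/\chi$ and $B=(K/\Theta)^\sim$. Both are causal. The filter $\Theta$ is all-pass and has a realization with at most $k$ states, so (4) is a $k$-trace rule. Its mean update is $\langle B\delta_w,\Theta r_j\rangle=\langle\delta_w,Kr_j\rangle$.

Put $m=K/H$ and $x_v=H(v^\top r)$. The map $F$ is affine, and

$$v^\top\big(F(w+v)-F(w)\big)=-\langle x_v,mx_v\rangle\le-(1-\sigma)\|x_v\|^2.$$

Since $\inf|H|>0$ and $\mathbb E[rr^\top]\succ0$, the right side is at most $-c|v|^2$ for some $c>0$. Thus $F$ has a unique zero $\bar w$, and $|w-\bar w|$ decays exponentially.

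Let $w^*$ minimize $C$, and take $v=w^*-\bar w$. Then $\delta_{\bar w}=\delta_{w^*}+x_v$. Optimality gives $\langle\delta_{w^*},x_v\rangle=0$, and $F(\bar w)=0$ gives $\langle\delta_{\bar w},mx_v\rangle=0$. Therefore

$$\|x_v\|^2=\langle\delta_{\bar w},(1-m)x_v\rangle\le\sigma\|\delta_{\bar w}\|\,\|x_v\|.$$

It follows that $\|\delta_{w^*}\|^2=\|\delta_{\bar w}\|^2-\|x_v\|^2\ge(1-\sigma^2)\|\delta_{\bar w}\|^2$. ∎

*Proof of Theorem 1(c).* Let $Q$ be the AAK minimizer for $\Phi$, and put $K=QG^\sim$. It has at most $k$ poles on the left, and $|1-K/H|=|\Phi-Q|\le\sigma_k$ on the axis. Apply Lemma 6. ∎

*Proof of Proposition 2.* Up to a positive constant $c$, GLE corresponds to $K=c/H^\sim$, for which $K/H=c/|H|^2$. A suitable $c$ gives $\|1-K/H\|_\infty=(\kappa^2-1)/(\kappa^2+1)$. Lemma 6 then yields the upper bound.

Conversely, let $r_1,r_2$ be sinusoids of unit power with frequencies $\omega_1,\omega_2$ and independent uniform phases. Take the single input $r=r_1+r_2$ and the target $y^*=H(r_1-r_2)$. Then $F(0)=\langle r_1-r_2,r_1+r_2\rangle=0$. With $a_j=|H(i\omega_j)|^2$,

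$$2C(w)=a_1(1-w)^2+a_2(1+w)^2,\qquad\frac{C(0)}{C^*}=\frac{(a_1+a_2)^2}{4a_1a_2}.$$

Let $a_1/a_2\to\kappa^2$. ∎

### 5.3 The hard task

*Proof of Theorem 1(a).* Given $(A,b)$, let

$$\Theta(s)=\frac{\det(sI+A)}{\det(sI-A)},\qquad\Psi=\Phi\,\Theta^\sim.$$

The all-pass filter $\Theta^\sim=1/\Theta$ maps $L^2_-$ isometrically onto a subspace of codimension $k$. By the min–max principle, the norm $\sigma$ of $P_+\Psi|_{L^2_-}$ satisfies $\sigma_k\le\sigma\le1$. Choose a real unit vector $f\in L^2_-$ attaining this norm, and set

$$g=P_+\Psi f,\qquad\alpha=\frac{\Theta^\sim}{G^\sim}f.$$

Then $H\alpha=\Psi f$ has norm one, and $\|g\|^2=\langle g,\Psi f\rangle=\sigma^2$.

The filters $1/G^\sim$, $\Theta^\sim$ and

$$(sI-A)^{-1}b\;\Theta^\sim(s)=\frac{\operatorname{adj}(sI-A)\,b}{\det(sI+A)}$$

are all anticausal. Hence $\alpha$ and all its traces are supported on negative times.

Let $\nu$ be Gaussian white noise, and define

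$$r=\alpha*\nu,\qquad y^*=w_0Hr+g*\nu.$$

The centered vector $\zeta(t)=(r(t),q(t))$ depends only on the noise after time $t$. The history of $\delta_{w_0}=g*\nu$ up to time $t$ depends only on the noise before $t$. So $\zeta(t)$ is independent of $e(t)$ for every pathway, and $F(w_0)=0$.

Finally,

$$2C(w_0+v)=\|g-v\Psi f\|^2=\sigma^2-2v\sigma^2+v^2.$$

Thus $2C(w_0)=\sigma^2$ and $2C^*=\sigma^2(1-\sigma^2)$. This proves (a), and together with (c) it proves (3). ∎

*Extension to tanh units.* Suppose $H$ is the linearization at rest of a feedforward tanh network with zero biases. Take $w_0=0$ and the target $\varepsilon\,g*\nu$. The network is silent, so the independence argument still gives $F(0)=0$.

The maps $x\mapsto\tanh(\varepsilon x)/\varepsilon$ are 1-Lipschitz and converge to the identity in mean square, by dominated convergence. By induction over layers, the output at weight $\varepsilon v$, divided by $\varepsilon$, tends to $vHr$ in mean square. Taking $v=\sigma^2$ gives $\limsup_{\varepsilon\to0}\,\inf C/C(0)\le1-\sigma^2$.

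### 5.4 Stability of the bad equilibrium

*Proof of Theorem 1(b).* By AAK with $k=0$, there is an anticausal $Q$ with $\|\Psi-Q\|_\infty=\sigma$. Since $P_+Qf=0$,

$$\sigma=\|P_+(\Psi-Q)f\|\le\|(\Psi-Q)f\|\le\sigma.$$

Hence $g=(\Psi-Q)f$. Also $|\Psi-Q|=\sigma$ on a set of frequencies of positive measure, and therefore at all frequencies by rationality. So $\psi=\Psi/(\Psi-Q)$ is a filter of constant gain $1/\sigma$.

Write $\delta^v=\delta_{w_0+v}$. Then $Hr=\psi\delta^0$ and $\delta^v=(1-v\psi)\delta^0$.

Introduce a second input $\hat r=H^{-1}\delta^0/\sigma$, and let $\hat\zeta$ consist of $\hat r$ and its traces. The Gaussian processes $r$ and $\hat r$ have the same spectrum, and hence the same law. For $|v|<\sigma$, put $\zeta^v=(1-v\psi^\sim)^{-1}\hat\zeta$. For every $t\le0$,

$$\begin{aligned}
\mathbb E[\zeta(0)\delta^v(t)]&=-v\,\mathbb E[\zeta(0)(Hr)(t)]=-v\,\mathbb E[\hat\zeta(0)(H\hat r)(t)]\\
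&=-\frac v\sigma\,\mathbb E[\hat\zeta(0)\delta^0(t)]=-\frac v\sigma\,\mathbb E[\zeta^v(0)\delta^v(t)].
\end{aligned}$$

The first equality uses the independence from Section 5.3, and the last uses the adjoint relation from Section 5.1.

The centered vector $\zeta(0)+(v/\sigma)\zeta^v(0)$ is thus uncorrelated with the history of $\delta^v$. By joint Gaussianity, it is independent of that history. If $e^v$ denotes the output of the pathway at weight $w_0+v$, then

$$F(w_0+v)=-\frac v\sigma\,\mathbb E[e^v(0)^\top\zeta^v(0)].$$

As $v\to0$, we have $\zeta^v\to\hat\zeta$ and, by continuity, $e^v\to e^0$ in mean square. Therefore

$$F'(w_0)=-\frac1\sigma\,\mathbb E[e^0(0)^\top\hat\zeta(0)].$$

Consider the teacher–student task with input $\hat r$ and teacher $w_0+\sigma$. Its error at $w_0$ is $\sigma H\hat r=\delta^0$, so the last expectation is its mean update at $w_0$. Consistency makes this positive. ∎

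### 5.5 Chains of identical neurons

*Proof of Theorem 3.* The gain is monotone in $|\omega|$ and $\kappa=\rho^L$, which gives $R_{\mathrm{GLE}}$.

**The Hankel matrix.** Take $\tau=\tau^{\mathrm m}$ and $\xi=(\tau^{\mathrm m}-\tau^{\mathrm r})/(\tau^{\mathrm m}+\tau^{\mathrm r})$. Then $H$ is a constant multiple of $(1+\xi z)^L$, so

$$\Phi=\Big(\frac{1+\xi z}{1+\xi/z}\Big)^L,\qquad\Phi_n=\sum_{m\ge0}\binom L{n+m}\binom{-L}m\xi^{n+2m}.$$

These coefficients vanish for $n>L$. Hence $\sigma_k=0$ for $k\ge L$, and $\Gamma$ reduces to a real symmetric $L\times L$ matrix. With indices in $\{0,\dots,L-1\}$, define

$$\mathsf X_{il}=\binom L{i+l+1},\quad\mathsf Y_{lj}=\binom{-L}{l-j},\quad\mathsf D=\operatorname{diag}(\xi^{2l+1}),\quad\mathsf E=\operatorname{diag}(\xi^l).$$

Substituting $l=j+m$ gives $\Gamma=\mathsf E\mathsf X\mathsf D\mathsf Y\mathsf E^{-1}$. Since $\mathsf Y$ is unit lower triangular, $\Gamma$ is similar to $\mathsf D\mathsf Y\mathsf X$.

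**A telescoping sum.** Fix $l,l'$ and put $n=l+l'+1$. Define

$$t_m=\binom{-L}m\binom L{n-m},\qquad T_m=\frac Ln\binom{-L-1}m\binom{L-1}{n-m-1},$$

with $T_{-1}=0$. For $0\le m\le l$,

$$T_m=t_m\frac{(L+m)(n-m)}{nL},\qquad T_{m-1}=-t_m\frac{m(L-n+m)}{nL}.$$

Thus $T_m-T_{m-1}=t_m$, and

$$(\mathsf Y\mathsf X)_{ll'}=\sum_{m=0}^lt_m=\binom{-L-1}l\cdot\frac1{l+l'+1}\cdot L\binom{L-1}{l'}.$$

Let $\mathsf Z_{ij}=1/(i+j+1)$ be the Hilbert matrix. A diagonal conjugation shows that $\Gamma$ is similar to $\mathsf D\mathsf J\mathsf Z$, where

$$\mathsf J=\operatorname{diag}\Big((-1)^l\frac{(L+l)!}{l!^2\,(L-1-l)!}\Big).$$

**The eigenvalues.** The classical formula for the inverse Hilbert matrix is $\mathsf Z^{-1}=\mathsf J\mathsf Z\mathsf J$ [21]. Consequently $\Gamma^2$ is similar to $\mathsf D\mathsf Z^{-1}\mathsf D\mathsf Z$, and hence to $\mathsf Z^{-1}(\mathsf D\mathsf Z\mathsf D)$. Now

$$\mathsf Z_{ij}=\int_0^1x^{i+j}dx,\qquad(\mathsf D\mathsf Z\mathsf D)_{ij}=\int_0^{\xi^2}x^{i+j}dx.$$

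So the $\sigma_k^2$ are the eigenvalues of the quadratic form $\int_0^{\xi^2}p^2$ relative to $\int_0^1p^2$, on polynomials of degree below $L$. By (3), the $R_k$ are the eigenvalues of $\int_0^1p^2$ relative to $\int_{\xi^2}^1p^2$.

The affine map sending $1$ to $-1$ and $\xi^2$ to $1$ sends $0$ to $(1+\xi^2)/(1-\xi^2)=(\rho+1/\rho)/2$. This proves (5).

**Large depth.** Put $a=\log\rho$. The Laplace–Heine formula [22, Theorem 8.21.1] states that, uniformly for $t\in[a/2,a]$,

$$p_n(\cosh t)=(1+o(1))\frac{e^{(n+1/2)t}}{\sqrt{2\pi\sinh t}}\qquad(n\to\infty).$$

Summing a geometric series gives, uniformly for $t,t'\in[a/2,a]$,

$$S(t,t'):=\sum_{n<L}p_n(\cosh t)\,p_n(\cosh t')=\frac{(1+o(1))\,e^{L(t+t')}}{4\pi\sqrt{\sinh t\sinh t'}\,\sinh\frac{t+t'}2}.$$

The matrix $M-I$ is the part of (5) over $[1,\cosh a]$, and it is positive semidefinite. We bound its largest eigenvalue below using the test vector $(p_n(\cosh a))_{n<L}$, and above by its trace:

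$$\int_{a/2}^a\frac{S(t,a)^2}{S(a,a)}\sinh t\,dt\;\le\;R_0-1\;\le\;\int_0^aS(t,t)\sinh t\,dt.$$

Since $S(t,t)$ is increasing, the range $t<a/2$ contributes only $O(\rho^L)$. On $[a/2,a]$, each integrand is asymptotic to $e^{2Lt}$ times a fixed continuous function, and the two integrands agree at $t=a$. Both integrals are therefore asymptotic to

$$\frac{S(a,a)\sinh a}{2L}\sim\frac{\rho^{2L}}{4\pi L(\rho-\rho^{-1})}.$$

Comparison with $R_{\mathrm{GLE}}\sim\rho^{2L}/4$ gives (6). ∎

### 5.6 The threshold

*Proof of Theorem 4.* Let $\tau$ be the geometric mean of the largest and smallest time constants. Write $z=e^{i\theta}$ and $\Phi=e^{i\vartheta(\theta)}$. Then $\vartheta(\theta)=2\phi(\tan(\theta/2)/\tau)$ is smooth and periodic, and

$$\int_{-\pi}^{\pi}(\vartheta')_+\,d\theta=\frac12\int_{-\pi}^{\pi}|\vartheta'|\,d\theta=2\pi k_c, \tag{10}$$

where $x_+=\max(x,0)$.

The function $i\vartheta$ is a sum of $4L$ terms $\pm\log(1+ae^{\pm i\theta})$ with

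$$|a|\le\frac{\sqrt\mu-1}{\sqrt\mu+1}\le e^{-2/\sqrt\mu}.$$

With $x=|ae^{\pm i\theta}|<1$, the second derivative of each term has modulus at most $x/(1-x)^2\le1/\log^2x$. Hence

$$|\vartheta''|\le\Lambda\ \text{ for real }\theta,\qquad|\vartheta''|\le2\Lambda\ \text{ for }|\operatorname{Im}\theta|\le\frac1{2\mu}. \tag{11}$$

**Below the threshold.** Put $\Delta=k_c-k>0$. Proposition 2 and (3) imply $\sigma_k<1$. Let $T=\operatorname{artanh}\sigma_k$, so that $R_k=\cosh^2T$.

Take the AAK minimizer $Q$ for $\Phi$, and put $m=Q/\Phi$. Since $|1-m|\le\sigma_k$, we have $|\arg m|\le\arcsin\sigma_k\le T$. Also, $\log|m|$ lies in an interval of length $2T$.

As a function of $z$, the filter $Q^\sim$ has at most $k$ poles in the disc and no zeros or poles on the circle. Factor it as $Q^\sim=O\,\Theta_1/\Theta_2$. Here $\Theta_1,\Theta_2$ are finite Blaschke products, $\deg\Theta_2\le k$, and $O$ is analytic and nonzero on the closed disc. Since $Q^\sim=\overline Q$ on the circle,

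$$\vartheta'=(\arg\Theta_2)'-(\arg\Theta_1)'-(\arg O+\arg m)'. \tag{12}$$

The argument of a Blaschke product is nondecreasing, with total increase $2\pi$ times its degree. The function $\arg O$ is a harmonic conjugate of $\log|O|$, and $\log|O|=\log|m|$ on the circle. By Parseval's identity, $\arg O$ minus its mean has $L^2(d\theta)$ norm at most $\sqrt{2\pi}\,T$.

We test (12) against

$$\chi=\min\{1,(\vartheta')_+/(2\Delta)\}.$$

This function satisfies $0\le\chi\le1$, $|\chi'|\le\Lambda/(2\Delta)$ almost everywhere, and $\chi\vartheta'\ge(\vartheta')_+-\Delta/2$. Integrate the last term of (12) by parts and apply Cauchy–Schwarz. Together with (10), this gives

$$2\pi k_c-\pi\Delta\le\int_{-\pi}^\pi\chi\vartheta'\,d\theta\le2\pi k+\frac{2\pi\Lambda T}{\Delta}.$$

Thus $T\ge\Delta^2/(2\Lambda)$, and $\cosh^2T\ge e^{2T}/4$ proves (8).

**Above the threshold.** For $k\ge L$, Lemma 6 with $K=H$ gives $R_k=1$. So assume $0<\Delta=k-k_c<L$, and put $\varepsilon=\Delta/(2\Lambda)\le1/(2\mu)$.

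We write $\vartheta$ as a difference of two increasing analytic functions. Let $N_\varepsilon$ be the centered Gaussian density with standard deviation $\varepsilon$, and define

$$u'=N_\varepsilon*(\vartheta')_++\Delta,\qquad u(0)=0,\qquad v=u-\vartheta.$$

The function $(\vartheta')_+$ is $\Lambda$-Lipschitz, so smoothing changes it by at most $\Lambda\varepsilon=\Delta/2$. Hence $u',v'\ge\Delta/2$ on the real axis. By (10), $U=e^{iu}$ and $V=e^{iv}$ are periodic with winding number $k$. Moreover, $\Phi=U\overline V$.

Since $|N_\varepsilon(x+iy)|=N_\varepsilon(x)e^{y^2/(2\varepsilon^2)}$, we have $|u''|\le2\Lambda$ for $|\operatorname{Im}\theta|\le\varepsilon$. By (11), $|v''|\le4\Lambda$ there. At $y=\Delta/(8\Lambda)$, Taylor's formula gives

$$\operatorname{Im}u(\theta+iy),\ \operatorname{Im}v(\theta+iy)\ \ge\ \frac{y\Delta}2-2\Lambda y^2=\frac{\Delta^2}{32\Lambda}.$$

On this line, $|U|$ and $|V|$ are therefore at most $\beta=e^{-\Delta^2/(32\Lambda)}$.

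The Hankel matrix of Fourier coefficients $(U_{-i-j-1})$ is that of $U(\cdot+iy)$, multiplied on both sides by the contraction $\operatorname{diag}(e^{-(j+1/2)y})$. The same holds for $V$. Consequently,

$$\|P_+\overline UP_-\|\le\beta,\qquad\|P_+\overline VP_-\|\le\beta.$$

Let $\mathcal T=P_-\overline U|_{L^2_-}$. Then $\|\mathcal Tf\|^2\ge(1-\beta^2)\|f\|^2$, so $\mathcal T$ is injective. A Toeplitz operator with a continuous nonvanishing symbol is Fredholm, and its index equals the winding number up to sign [23]. The range of $\mathcal T$ thus has codimension $k$. For $f\in L^2_-$,

$$\Gamma\mathcal Tf=P_+\overline Vf-P_+\Phi P_+\overline Uf,$$

so $\|\Gamma\mathcal Tf\|\le2\beta\|f\|$. The min–max principle gives $\sigma_k^2\le4\beta^2/(1-\beta^2)$.

If $\Delta\ge7\sqrt\Lambda$, then $\beta^2<1/10$, and

$$R_k\le\frac{1-\beta^2}{1-5\beta^2}\le1+8\beta^2.$$

This is (9). ∎

### 5.7 Zeros in the right half-plane

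*Proof of Theorem 5.* The filter $K=c/H^\sim$ has $n_+$ poles on the left. For small $c>0$, we have $\|1-K/H\|_\infty=\|1-c/|H|^2\|_\infty<1$. Lemma 6 gives $R_k<\infty$ for $k\ge n_+$.

Now let $k<n_+$, and let $N$ be the monic polynomial whose roots are the right-half-plane zeros of $H$. Take $r=\alpha*\nu$, where $\alpha$ has transform $\det(sI-A)/N(s)$. The traces of $\alpha$ have transform $\operatorname{adj}(sI-A)\,b/N(s)$. These transforms are strictly proper with all poles on the right, so $\zeta(t)$ depends only on the noise after time $t$.

The transform of $H\alpha$ is strictly proper with all poles on the left. Hence the history of $\delta_w=(w^*-w)Hr$ up to time $t$ depends only on the noise before $t$. Independence gives $F(w)=0$ for every $w$. Since $C(w)>0=C^*$ for $w\ne w^*$, the cost ratio is infinite. ∎
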